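# A Sampling Algorithm for Restorable Flows on Precomputed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restorable flow is a multicommodity flow together with back-up flows that share capacity across failure states. We study the budget-constrained concurrent restorable flow problem of Fleischer, Meyerson, Saniee, Shepherd and Srinivasan. In their model each commodity uses a given collection of disjoint paths, and a failure affects at most one path of each commodity. With $n$ nodes, $m$ links, states $Q$ and commodities $K$, their scheme makes $\tilde O(\epsilon^{-2}(m|Q|+|K|))$ oracle calls, each taking $O(n|Q|)$ steps when the collections have bounded size.

We give a randomized scheme that finds an $\epsilon$-optimal flow, with high probability, in
$$\tilde O\big(\epsilon^{-2}(m|Q|+D)+\epsilon^{-5/3}D\,(m|Q|)^{1/3}+\epsilon^{-1}L\big)$$
arithmetic operations in total. Here $D$ is the number of flow variables and $L$ is the length of the lists describing the paths and failures. This can be polynomially smaller than the number of nonzeros in the linear program. The same bound holds for fractional network design and for partial restoration.

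For single-link failures, collections of bounded size and fixed $\epsilon$, the bound is $\tilde O(L+m^2+|K|m^{2/3})$. The exponent of the term $m^2$ cannot be lowered unless the randomized Orthogonal Vectors Hypothesis fails.

Keywords – **Path restoration, network design, multicommodity flow, mixed packing and covering, randomized approximation scheme.**

## 1 Introduction

Sharing back-up capacity saves bandwidth, but it makes the routing problem large. The capacity of every link has to be respected in every failure state, so a path with $\ell$ links can contribute about $\ell|Q|$ nonzeros to the linear program (LP). The LP is thus much larger than the network and paths that define it. This paper shows that it can be solved approximately without examining most of its entries.

Fleischer, Meyerson, Saniee, Shepherd and Srinivasan [8] introduced the minimum expected cost restorable flow problem and reduced it to a budget-constrained concurrent problem, (BCR). Their main result [8, Theorem 8] is a deterministic scheme for (BCR) with $O(\epsilon^{-2}(m|Q|+|K|)\log(m|Q|))$ oracle calls. A call for commodity $k$, whose collection of paths is $\Lambda_k$, takes $O(|\Lambda_k|^2n|Q|)$ steps. Later solvers for mixed packing and covering [5, 19] apply to (BCR), and for fixed $\epsilon$ they run in time nearly linear in the number of nonzeros. We review these methods in Section 3.

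Our main result, Theorem 8, is a Monte Carlo algorithm for the same model with running time
$$\tilde O\big(\epsilon^{-2}(m|Q|+D)+\epsilon^{-5/3}D\,(m|Q|)^{1/3}+\epsilon^{-1}L\big).$$
Here $D=\sum_k|\Lambda_k|^2$, and $L$ is the length of the input lists. Capacities, demands and costs are arbitrary, and the flow is output explicitly. The term $\epsilon^{-2}m|Q|$, which counts oracle calls in [8], now counts arithmetic operations. Another setting of the parameters gives a bound that, up to logarithmic factors, is never worse than those of [5, 8, 19].

The following table compares the bounds on two families of instances. In both, $n=\Theta(m)$, single links fail, each commodity has a bounded number of paths, and $\epsilon$ is fixed. Factors $m^{o(1)}$ are omitted, and $\omega$ is the exponent of matrix multiplication.

| Method | $\Theta(m)$ commodities, paths of $\Theta(m)$ links | $\Theta(m^2)$ commodities, paths of $\Theta(\sqrt m)$ links |
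|---|---|---|
| Bound of [8] | $m^4$ | $m^4$ |
| Solvers for the explicit LP [5, 19] | $m^3$ | $m^{7/2}$ |
| [15] with structured matrix–vector products | $m^\omega$ | $m^3$ |
| This paper (Corollary 9) | $m^2$ | $m^{5/2}$ |
| Length of the input | $m^2$ | $m^{5/2}$ |

The algorithm never searches for a cheapest path. Each variable sends flow at its own rate, and this rate is adjusted in response to randomly sampled matrix entries. The difficulty is to draw these samples when the matrix is not written down. We use rejection sampling, and show that the constraints of the LP themselves limit the work of sampling for any *feasible* flow. The current rates need not be feasible, so we add the running time to the LP as one more packing constraint, whose coefficients change as the algorithm proceeds.

The authors of [8] close by asking about two extensions: minimum cost network design, and restoration of only a fraction of each demand. Our bound covers both, with fractional capacities in the case of design. Partial restoration is also within the scope of general mixed packing and covering solvers, and design schemes for other restoration models appear in [12, 16].

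In summary, we give a faster scheme for a generalization of (BCR), and a conditional lower bound that matches it in the exponent when single links fail, $\epsilon$ and the sizes of the collections are fixed, and $|K|\le m^{4/3}$. The scheme is randomized, whereas that of [8] is deterministic. The gain is in the dependence on the size of the instance; for very small $\epsilon$, other LP methods may be faster.

Section 2 describes the model. Section 3 gives a general scheme for LPs that are accessed by sampling, and Section 4 constructs the samplers for restorable flows. Section 5 proves the main theorem, Section 6 proves the lower bound, and Section 7 concludes.

## 2 The Model

We are given a network $(V,E)$ with $m$ links, and a set $Q$ of states that contains the failure-free state $q_0$. Each commodity $k\in K$ has a demand $d_k>0$ and a collection $\Lambda_k$ of at least two link-disjoint paths. Paths of different commodities are regarded as distinct. Each path $P$ comes with the list $Q(P)\subseteq Q\setminus\{q_0\}$ of states in which it fails. As in [8], the lists $Q(P)$, $P\in\Lambda_k$, are assumed pairwise disjoint. For single-link failures, $|Q|=m+1$ and $Q(P)$ can be identified with $P$.

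There is a *primary* variable $f(P)$ for each path. For distinct $P,P'\in\Lambda_k$, a *back-up* variable $g^{P'}(P)$ gives the additional flow on $P$ when $P'$ fails. We collect all these variables in a vector $x$ indexed by $j$.

A pair $(e,q)\in E\times Q$ is a *cell*. Variable $j$ uses a rectangle $P_j\times S_j$ of cells. For $f(P)$ this is $P\times(Q\setminus Q(P))$, and for $g^{P'}(P)$ it is $P\times Q(P')$. The load on link $e$ in state $q$ is
$$\ell_x(e,q)=\sum_{j:\ e\in P_j,\ q\in S_j}x_j .$$

The remaining data are as follows. Variable $j$ has an expected operating cost $c_j\ge0$. Commodity $k$ has a restoration fraction $\gamma_k\in[0,1]$. Link $e$ has an installation cost $b(e)\ge0$ and a capacity limit $u(e)>0$, which may be infinite if $b(e)>0$. Given budgets $B,B'>0$, the problem (BCR$^+$) is:

$$\begin{aligned}
&\textbf{maximize } \lambda \quad\textbf{subject to}\\
&\textstyle\sum_{P\in\Lambda_k}f(P)\ge\lambda d_k &&\forall k\in K, &&(1)\\
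&\textstyle\sum_{P\in\Lambda_k\setminus\{P'\}}[f(P)+g^{P'}(P)]\ge\lambda\gamma_kd_k &&\forall k\in K,\ P'\in\Lambda_k, &&(2)\\
&\ell_x(e,q)\le z(e)\le u(e) &&\forall e\in E,\ q\in Q, &&(3)\\
&\textstyle\sum_jc_jx_j\le B,\qquad \sum_eb(e)z(e)\le B',\qquad x\ge\mathbf 0. && &&(4)
\end{aligned}$$

The problem (BCR) of [8] is the case $\gamma\equiv1$, $b\equiv0$. We write $\lambda^*$ for the optimum. A solution is *$\epsilon$-optimal* if it is feasible and $\lambda\ge(1-\epsilon)\lambda^*$.

### 2.1 An equivalent problem

Call a cell *essential* if its state is $q_0$ or it lies in the rectangle of a back-up variable. Any other cell $(e,q)$ has $\ell_x(e,q)\le\ell_x(e,q_0)$. Fix a set $R$ of cells that contains all essential cells, and let $R_e$ be the set of cells in $R$ with link $e$. The largest load on $e$ is always attained in $R_e$.

A *packing condition* consists of a nonnegative matrix $A$, a partition of its rows into groups $G$, and weights $\theta_G>0$ that sum to one. It requires
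$$F(Ax)\le1,\qquad\text{where}\quad F(v)=\sum_G\theta_G\max_{i\in G}v_i .$$
After eliminating $z$, constraints (3) and (4) become three packing conditions on $x\ge\mathbf 0$. In the first two, the rows are indexed by $R$ and $(Ax)_{(e,q)}=\alpha_e\ell_x(e,q)$.

1. *Capacity.* There is a single group, and $\alpha_e=1/u(e)$.
2. *Installation.* The groups are the sets $R_e$, with weights $\omega_e$, and $\alpha_e=b(e)/(B'\omega_e)$. Any positive weights that sum to one give the condition $\sum_eb(e)\max_q\ell_x(e,q)\le B'$. We choose them in Section 4.
3. *Operating cost.* There is a single row, with entries $c_j/B$.

Omit the constraints (2) with $\gamma_k=0$, and scale the remaining demand constraints to the form $Cx\ge\lambda\mathbf 1$. A variable that appears in none of the three conditions is a back-up variable with $S_j=\emptyset$ and $c_j=0$. We delete it along with its demand constraint, if any, and give it the value $\lambda d_k$ at the end.

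### 2.2 Notation

Let
$$D=\sum_k|\Lambda_k|^2,\qquad L=m+|Q|+\sum_P\big(|P|+|Q(P)|\big),\qquad W=\sum_{j\text{ back-up}}|P_j||S_j| .$$
Let $M$ be the number of essential cells, so that $M\le\min\{m|Q|,\,m+W\}$. The matrix $C$ has at most $2D$ nonzeros. For a vector $y$ and a set $S$ of indices, $y(S)=\sum_{i\in S}y_i$.

Arithmetic operations, comparisons and draws of a uniform random real have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the dimensions of the instance, in $1/\epsilon$, and in $1/\delta$, where $\delta$ is the failure probability. It hides no dependence on the numerical data.

## 3 Solving Linear Programs by Sampling

The scheme of [8] extends the multiplicative weights method of Garg and Könemann [10]. For a mixed packing and covering LP with $N$ nonzeros, Young [19] obtained time $\tilde O(N/\epsilon^2)$. Chekuri and Quanrud [5] obtained $\tilde O(N/\epsilon+r/\epsilon^2+D/\epsilon^3)$ for $r$ rows and $D$ columns, and also treated several implicit problems. Boob, Sawlani and Wang [4] obtained $\tilde O(N/\epsilon)$ times the largest number of nonzeros in a row. Kolmogorov [13] gives recent bounds in terms of block oracles.

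Other methods use the matrix through its products with vectors. For mixed problems $\tilde O(\epsilon^{-3})$ products suffice [15], and for pure packing or covering $\tilde O(\epsilon^{-1})$ suffice [7]. For (BCR), such a product can be formed from the rectangles in time $O(m|Q|+L+D+W)$, or by dense matrix multiplication. This gives the third line of the table in Section 1.

Our scheme borrows several ideas. Random increments of row counters come from [5, 11, 14], and the retirement of satisfied covering rows comes from [18]. The analysis of the rates follows that of log-barrier bandit algorithms [9]. To these we add a packing constraint on the running time.

In this section, $D$ is the number of columns. We have three packing conditions $F_s(A^sx)\le1$, $s=1,2,3$, with disjoint row sets $I_s$ whose union is $I$. Let $\mathcal P$ be the set of $x\ge\mathbf 0$ satisfying them. The matrix $C$ is nonnegative, has row set $J\ne\emptyset$, and has no zero row. We seek
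$$\lambda^*=\max\{\lambda:\ x\in\mathcal P,\ Cx\ge\lambda\mathbf 1\}.\tag{5}$$

Let $A^s_j$ denote column $j$ of $A^s$, and assume that for each $j$ it is nonzero for some $s$. Put $x^0_j=1/\max_sF_s(A^s_j)$. Each $F_s$ is monotone, positively homogeneous and subadditive. Hence $\mathcal P$ is convex, and
$$x^0/D\in\mathcal P,\qquad x\le x^0\ \text{ for all }x\in\mathcal P.\tag{6}$$

### 3.1 Approximation Scheme

Let $0<\epsilon\le1/100$ and $0<\delta<1$. Set
$$H=\Big\lceil\ln\frac{(|I|+|J|+D)^2}{\epsilon\delta}\Big\rceil,\qquad U=\lceil H/\epsilon^2\rceil .$$

Every row has an integer counter. A packing row $i$ in group $G$, with counter $a_i$, has weight $y_i=(1+\epsilon)^{a_i}$ and *price* $\pi_i=\theta_Gy_i/y(G)$. Thus
$$\sum_{i\in I_s}\pi_i=1,\qquad \sum_{i\in I_s}\pi_iv_i\le F_s(v)\ \text{ for all } v.\tag{7}$$
A covering row $l$ is *active* while $a_l<U$. Its weight is $(1-\epsilon)^{a_l}$ while it is active, and zero afterwards. Let $\sigma$ be the vector of covering weights, normalized to sum to one.

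Each packing condition is accessed through a *sampler*. At every step, the sampler offers a finite set of *trials*. A trial belongs to one column and has a nonnegative *coefficient*, which may depend on the history. Executing it produces one random outcome: $\mathsf{load}(i)$ for a row $i\in I_s$, $\mathsf{charge}$, or nothing. The *intensity* of an outcome in column $j$ is the sum, over the trials of that column, of the coefficient times the probability of the outcome.

A sampler for condition $s$ has *overhead* $\Gamma_s$ if the following hold at every step.

- **(S1)** The intensity of $\mathsf{load}(i)$ in column $j$ is $A^s_{ij}$.
- **(S2)** The intensity of $\mathsf{charge}$ in column $j$ is $D\sum_{i\in I_s}\pi_iA^s_{ij}$.
- **(S3)** If $\rho^s_j$ is the sum of the coefficients in column $j$, then $\sum_j\rho^s_jx'_j\le\Gamma_s$ for every $x'\in\mathcal P$.

Put $\Gamma=D+\sum_s\Gamma_s$ and $\rho_j=\sum_s\rho_j^s$.

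The algorithm keeps a positive vector $x$ of rates and an accumulated solution $X$. It also keeps a weight $Y_s$ for each condition and a weight $Y_0$ for the running time. We write $Y=Y_0+Y_1+Y_2+Y_3$. There are three kinds of *moves*:

- a *cover* $(l,j)$, for an active row $l$, with rate $C_{lj}x_j$;
- a *reward* $(l,j)$, with rate $D\sigma_lC_{lj}x_j$;
- a trial of column $j$, with rate $x_j$ times its coefficient.

The algorithm appears in Figure 1. To *penalize* $j$ means to divide $x_j$ by $1+\epsilon$.

```
SampleFlow

(1)  x ← x⁰;  X ← 0;  all counters ← 0;  Y₀, Y₁, Y₂, Y₃ ← 1
(2)  while some covering row is active, Y ≤ (1+ε)^(2U),
           and fewer than 5(Γ+|J|)U steps have been made:
(3)      Δ ← 1/(total rate of all moves);  X ← X + Δx
(4)      choose one move, each with probability Δ·(its rate)
(5)      if it is a cover (l,j):   a_l ← a_l + 1
(6)      if it is a reward (l,j):  x_j ← x_j/(1−ε)
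(7)      if it is a trial of column j from sampler s:
(8)          execute it, and draw s' ∈ {0,1,2,3} with probability Y_s'/Y
(9)          if s' = 0, penalize j with probability D/Γ
(10)         if s' = s and the outcome is charge, penalize j
(11)         Y₀ ← Y₀(1 + ε/Γ)
(12)         if the outcome is load(i):  Y_s ← Y_s(1 + επ_i);  a_i ← a_i + 1
     end while
(13) v_i ← (a_i + εU)/(1−ε) for all i ∈ I;  Φ ← max_s F_s(v)
(14) return x̂ = X/Φ and v̂ = v/Φ
```

Figure 1: One run of the sampling scheme.

### 3.2 Analysis of the algorithm

We use Ville's inequality: a nonnegative supermartingale ever exceeds $t$ times its initial value with probability at most $1/t$. The first lemma is a standard consequence.

**Lemma 1** *Let $\xi_1,\xi_2,\dots\in[0,1]$ be an adapted sequence, and let $\bar\xi_t$ be the expectation of $\xi_t$ given the past. With probability at least $1-2\exp(-H)$, all partial sums satisfy*
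$$(1-\epsilon)\sum\bar\xi_t-\epsilon U\ \le\ \sum\xi_t\ \le\ (1+\epsilon)\sum\bar\xi_t+\epsilon U .$$

**Proof:** By convexity, the conditional expectation of $\exp(\pm\epsilon\xi_t)$ is at most $1+(\exp(\pm\epsilon)-1)\bar\xi_t\le\exp(\pm\epsilon(1\pm\epsilon)\bar\xi_t)$. So the two processes $\exp\big(\pm\epsilon\sum(\xi_t-(1\pm\epsilon)\bar\xi_t)\big)$ are supermartingales. Apply Ville's inequality with $t=\exp(H)$, and use $H/\epsilon\le\epsilon U$. ∎

**Lemma 2** *At all times, for each condition $s$ and with $G$ ranging over its groups,*
$$F_s(a)\ln(1+\epsilon)\ \le\ \sum_G\theta_G\ln y(G)\ \le\ H+\ln Y_s\ \le\ 4\epsilon U .$$

**Proof:** The first inequality follows from $y(G)\ge\max_{i\in G}y_i$. The middle sum starts at no more than $\ln|I|\le H$. An outcome $\mathsf{load}(i)$ with $i\in G$ raises it by $\theta_G\ln(1+\epsilon\pi_i/\theta_G)$. By concavity this is at most $\ln(1+\epsilon\pi_i)$, which is the increase in $\ln Y_s$. Finally, a step multiplies $Y$ by at most $1+\epsilon$, so line (2) ensures that $Y\le(1+\epsilon)^{2U+1}$. ∎

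**Lemma 3** *With probability at least $1-\delta$, the output has both of the following properties.*

*(a) For each $s$, $(A^s\hat x)_i\le\hat v_i$ for all $i\in I_s$, and $F_s(\hat v)\le1$. In particular, $\hat x\in\mathcal P$.*

*(b) If $\lambda^*\ge1/(1-\epsilon)$, then $C\hat x\ge(1-28\epsilon)\mathbf 1$.*

**Proof:** In each step, evaluate all quantities before the move, and put
$$\phi_j=\frac{Y_0}{Y}\cdot\frac{\rho_j}{\Gamma}+\sum_{s=1}^3\frac{Y_s}{Y}\sum_{i\in I_s}\pi_iA^s_{ij}.$$
By (7) and (S3),
$$\phi^{\mathsf T}x'\le1\qquad\text{for all }x'\in\mathcal P.\tag{8}$$
By (S2), the step penalizes $j$ with probability $\Delta Dx_j\phi_j$. It rewards $j$ with probability $\Delta Dx_j(\sigma^{\mathsf T}C)_j$.

Define $\xi\in[0,1]$ by saying that the step multiplies $Y$ by $1+\epsilon\xi$. Lines (11) and (12), together with (S1), give $\bar\xi=\Delta\,\phi^{\mathsf T}x$. Define $\eta=\sigma_l$ if the move is a cover of row $l$, and $\eta=0$ if it is not a cover. Then $\bar\eta=\Delta\,\sigma^{\mathsf T}Cx$. So a penalty occurs with probability $D\bar\xi$, and a reward occurs with probability $D\bar\eta$.

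Apply Lemma 1 to $\xi$, to $\eta$, to the indicators of a penalty and of a reward, and to the increments of each counter. Extend these sequences by zeros after the run ends. Assume from now on that all these estimates hold.

The conditional expectations of the increments of $a_i$, $i\in I_s$, sum to $(A^sX)_i$. Hence $(A^sX)_i\le v_i$, which proves (a).

For (b), let $x^{\rm opt}$ attain (5), and set $x^*=(1-\epsilon)x^{\rm opt}+\epsilon x^0/D$. Then $x^*\in\mathcal P$ and $Cx^*\ge\mathbf 1$. Consider
$$\Psi=\sum_jx^*_j/x_j .$$
A penalty multiplies $1/x_j$ by $1+\epsilon$, and a reward multiplies it by $1-\epsilon$. By (8), the expected change of $\Psi$ in a step is
$$\epsilon\Delta D\,(\phi^{\mathsf T}x^*-\sigma^{\mathsf T}Cx^*)\le0 .$$
Initially $\Psi\le D$ by (6). Except with probability $\exp(-H)$, we therefore have $\Psi\le D\exp(H)$ throughout, and we assume this as well. The events excluded so far have total probability at most $(2|I|+2|J|+9)\exp(-H)\le\delta$.

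Since $x_j^*\ge\epsilon x^0_j/D$, we get $x^0_j/x_j\le D^2\exp(H)/\epsilon\le\exp(2H)$ for every $j$. Let $n_-$ and $n_+$ be the numbers of penalties and rewards in the run. Summing $\ln(x_j^0/x_j)$ over $j$ gives $n_-\ln(1+\epsilon)+n_+\ln(1-\epsilon)\le2DH$. Using $\ln(1+\epsilon)\ge\epsilon(1-\epsilon/2)$ and $-\ln(1-\epsilon)\le\epsilon(1+\epsilon)$, we obtain
$$n_-\le(1+2\epsilon)n_++3\epsilon DU.\tag{9}$$

The total covering weight starts at $|J|$, and each step multiplies it by at most $\exp(-\epsilon\eta)$. Just before the last step it is at least $(1-\epsilon)^U$, since some row is active. Thus
$$\sum\eta\le1+H/\epsilon+(1+\epsilon)U\le(1+3\epsilon)U .$$
From Lemma 1 and (9) we now get, in turn,
$$\sum\bar\eta\le(1+6\epsilon)U,\qquad n_+\le(1+9\epsilon)DU,\qquad n_-\le(1+15\epsilon)DU,$$
$$\sum\bar\xi\le(1+18\epsilon)U,\qquad\sum\xi\le(1+21\epsilon)U .$$
Consequently, at the end of the run,
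$$\ln Y\le\ln4+\epsilon\sum\xi\le\epsilon(1+22\epsilon)U<2U\ln(1+\epsilon).\tag{10}$$

Every trial multiplies $Y_0$ by $1+\epsilon/\Gamma$, so (10) allows at most $2\Gamma U$ trials. There are at most $2DU\le2\Gamma U$ rewards and at most $|J|U$ covers. Hence neither the limit on $Y$ nor the limit on the number of steps ended the run, and every covering row has $a_l=U$.

Lemma 1 then gives $(CX)_l\ge(1-\epsilon)U/(1+\epsilon)$. Lemma 2 and (10) give $F_s(a)\le(1+24\epsilon)U$, so $\Phi\le(1+25\epsilon)U/(1-\epsilon)$. Therefore
$$(C\hat x)_l\ge\frac{(1-\epsilon)^2}{(1+\epsilon)(1+25\epsilon)}\ge1-28\epsilon .\qquad∎$$

To choose moves quickly, we store them in *blocks*. A block has a list of columns, each with a fixed multiplier, and a list of *targets*, each with a weight. It represents one move for every column–target pair. The rate of the move is the product of $x_j$, the multiplier and the weight.

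We keep a binary tree of partial sums for each list, and another over the total rates of the blocks. A move is then drawn in $\tilde O(1)$ time. A change to $x_j$ or to a weight costs $\tilde O(1)$ for each list in which it occurs.

Call a sampler *fast* if it is stored in blocks, each column lies in $O(1)$ of them, and a trial takes $\tilde O(1)$ time to execute. Its *upkeep* is the total time, in one run, to build its data structures and to update them as the prices change.

**Theorem 4** *Suppose the three conditions have fast samplers, and let $0<\epsilon<1$. With probability at least $1-\delta$, one can find $\hat x,\hat v$ that satisfy Lemma 3(a) and $C\hat x\ge(1-\epsilon)\lambda^*\mathbf 1$. This takes $\tilde O(1)$ runs with accuracy parameter $\epsilon/100$. Apart from upkeep, each run takes time $\tilde O\big(|I|+\epsilon^{-2}(\Gamma+\mathrm{nnz}(C))\big)$.*

**Proof:** First let $\epsilon\le1/100$. Put $\lambda_0=\min_l(Cx^0)_l$, so that $\lambda_0/D\le\lambda^*\le\lambda_0$ by (6). Consider the values $\tau_t=(1-\epsilon)(1+\epsilon)^t\lambda_0/D$, from $t=0$ up to the first one that exceeds $\lambda_0$.

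Call $t$ successful if the run with covering matrix $C/\tau_t$ returns $C\hat x\ge(1-28\epsilon)\tau_t\mathbf 1$. Declare the last index unsuccessful. Assume that the conclusions of Lemma 3 hold in every run we make. Then $0$ is successful, and every unsuccessful $t$ has $\tau_t>(1-\epsilon)\lambda^*$. Binary search finds, in $\tilde O(1)$ runs, a successful $t$ for which $t+1$ is unsuccessful. The solution for $t$ has value at least $(1-30\epsilon)\lambda^*$. Now replace $\epsilon$ by $\epsilon/100$ and divide $\delta$ among the runs.

For the running time, store covers and rewards in one block of each kind per column. The normalizing factor of $\sigma$ is common to all rewards, so we keep it outside a separate tree for them. A covering counter changes at most $U$ times, so these blocks cost $\tilde O(U\,\mathrm{nnz}(C))$ to maintain. Update $X_j$ only when $x_j$ changes and at the end, using the running sum of the values $\Delta$. Keep $y_i$ and $y(G)$, from which any price is obtained in constant time. The remaining work is $\tilde O(1)$ for each of $O((\Gamma+|J|)U)$ steps. ∎

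## 4 Sampling the Link Constraints

We now construct fast samplers for the capacity and installation conditions. The construction is the same for both, so fix one of them. Fix also a parameter $\kappa\ge1$.

A charge must be generated from a triple $(j,e,q)$ with $e\in P_j$ and $q\in S_j$, at a rate proportional to $x_j\alpha_e\pi_{(e,q)}$. Such a triple is a weighted triangle on variables, links and states. We sample two of its sides and test for the third, and we list explicitly those triples for which this would be wasteful. This is in the spirit of sampling from matrix products [6] and of the degree splitting used to find triangles [3]. Here the bound on the waste comes from feasibility.

### 4.1 Classifying the entries

Put $\beta_e=1/u(e)$ for the capacity condition, and $\beta_e=m\,b(e)/B'$ for the installation condition. A link $e\in P$ is *heavy in $P$* if $\beta_e>\kappa\beta(P)/m$, and *light in $P$* otherwise. A path has at most $m/\kappa$ heavy links.

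A back-up variable $j$ is *narrow* if $|S_j|\le|Q|/\kappa$, and *wide* otherwise. A triple $(j,e,q)$ is *listed* if $j$ is narrow, $e$ is heavy in $P_j$, and $q\in S_j$. The number $T$ of listed triples satisfies
$$T\le\min\{W,\ Dm|Q|/\kappa^2\}.\tag{11}$$

Let $n_q$ be the number of paths that fail in state $q$. Let $n_e$ be one plus the number of paths through $e$ plus the number of listed triples with link $e$. Then $\sum_qn_q\le L$ and $n(E):=\sum_en_e\le L+T$. Define
$$\omega_e=\frac13\Big(\frac1m+\frac{|R_e|}{|R|}+\frac{n_e}{n(E)}\Big).\tag{12}$$
For the installation condition, these are the group weights left open in Section 2.1. For both conditions, $\alpha_e\le3\beta_e$, and $\theta_G$ is the sum of $\omega_e$ over the links with $R_e\subseteq G$.

**Lemma 5** *Let $x\in\mathcal P$ and $p_e=\alpha_e\max_{q\in Q}\ell_x(e,q)$. Then*
$$\sum_e\omega_ep_e\le1,\qquad\sum_e\pi(R_e)p_e\le1,\qquad\sum_e\beta_e\ell_x(e,q)\le m\ \text{ for every }q\in Q.$$

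**Proof:** For the capacity condition, each $p_e\le1$, and both $\omega_e$ and $\pi(R_e)$ sum to one over $e$. For the installation condition, the first inequality is the condition itself. The other two follow from $\pi(R_e)=\omega_e$ and $\beta_e=m\omega_e\alpha_e$. ∎

### 4.2 The sampler

Prices change too often to be copied into the blocks, so we round them. For $t\ge1$, let $t^+$ and $t^-$ denote $t$ rounded up and down to a power of two. For a cell $i$ in group $G$, set
$$h_i=\theta_G\,y_i^+/y(G)^-,\qquad\text{so that}\quad\pi_i\le h_i\le4\pi_i .$$

Let $R^q$ be the set of cells in $R$ with state $q$. For each link $e$, and each state $q$ with $n_q\ge1$, we keep numbers $r_e$ and $r'_q$ such that
$$h(R_e)\le r_e\le h(R_e)+2\omega_e,\qquad h(R^q)\le r'_q\le h(R^q)+2n_q/L.\tag{13}$$
Each starts at the midpoint of its interval. Whenever a step leaves it outside the interval, it is reset to the new midpoint. For narrow $j$, put $\mu_j=3\kappa\beta(P_j)/m$. Then $\alpha_e\le\mu_j$ for every $e$ that is light in $P_j$.

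There are five types of trials. In every case not mentioned, the outcome is nothing.

- **(T1)** For primary $j$ and $e\in P_j$, with coefficient $\alpha_e|R_e|$. Choose $(e,q)\in R_e$ uniformly. If $q\in S_j$, output $\mathsf{load}(e,q)$.
- **(T2)** For back-up $j$ and $e\in P_j$, with coefficient $\alpha_e|S_j|$. Choose $q\in S_j$ uniformly and output $\mathsf{load}(e,q)$.
- **(T3)** For primary or wide $j$ and $e\in P_j$, with coefficient $D\alpha_er_e$. Choose $i=(e,q)\in R_e$ with probability $h_i/r_e$. If $q\in S_j$, output $\mathsf{charge}$ with probability $\pi_i/h_i$.
- **(T4)** For narrow $j$ and $q\in S_j$, with coefficient $D\mu_jr'_q$. Choose $i=(e,q)\in R^q$ with probability $h_i/r'_q$. If $e$ is a light link of $P_j$, output $\mathsf{charge}$ with probability $(\pi_i/h_i)(\alpha_e/\mu_j)$.
- **(T5)** For each listed triple $(j,e,q)$, with coefficient $D\alpha_eh_i$, where $i=(e,q)$. Output $\mathsf{charge}$ with probability $\pi_i/h_i$.

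**Lemma 6** *These trials form a sampler with overhead $6|R|+34\kappa D$.*

**Proof:** Property (S1) is immediate from (T1) and (T2). For (S2), consider a cell $i=(e,q)\in R$ in the rectangle of $j$. Exactly one of (T3), (T4) and (T5) can produce a charge in column $j$ through this cell. In each case the contribution to the intensity is $D\alpha_e\pi_i$. Cells outside the rectangle contribute nothing.

For (S3), let $x\in\mathcal P$ be arbitrary, with $p_e$ as in Lemma 5. For each type we bound the sum of the coefficients, weighted by $x_j$.

Type (T1) contributes $\sum_e|R_e|\alpha_e\ell_x(e,q_0)$. Type (T2) contributes at most $\sum_{(e,q)\in R}\alpha_e\ell_x(e,q)$, since back-up rectangles lie in $R$. Each of these is at most
$$\sum_e|R_e|p_e\le3|R|\sum_e\omega_ep_e\le3|R| .$$

For (T3), Lemma 5 and (13) give
$$\sum_er_ep_e\le\sum_e\big(4\pi(R_e)+2\omega_e\big)p_e\le6 .$$
The primary variables through $e$ sum to $\ell_x(e,q_0)$, so they contribute at most $6D$. A wide variable uses each of its links in more than $|Q|/\kappa$ states. Hence
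$$\alpha_e\sum_{j\text{ wide}:\ e\in P_j}x_j\ \le\ \frac{\kappa}{|Q|}\sum_{q\in Q}\alpha_e\ell_x(e,q)\ \le\ \kappa p_e ,$$
and the wide variables contribute at most $6\kappa D$.

For (T4), Lemma 5 gives, for every state $q$,
$$\sum_{j\text{ narrow}:\ q\in S_j}\mu_jx_j\ \le\ \frac{3\kappa}{m}\sum_e\beta_e\ell_x(e,q)\ \le\ 3\kappa .$$
Since $\sum_qr'_q\le6$ by (13), this type contributes at most $18\kappa D$.

Type (T5) contributes at most $D\sum_eh(R_e)p_e\le4D$. Adding the bounds proves the lemma. ∎

**Lemma 7** *The sampler is fast, and in every run its upkeep is $\tilde O\big(D+\epsilon^{-1}(|R|+L+T)\big)$.*

**Proof:** For each of (T1), (T2) and (T3), use one block per path $P$. Its columns are the relevant variables with $P_j=P$, and its targets are the links of $P$. For (T4), use one block per path $P'$. Its columns are the narrow variables $g^{P'}(\cdot)$, and its targets are the states in $Q(P')$. For (T5), use one block per column. In every block the coefficients factor into a fixed multiplier and a target weight, as required.

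We also keep trees of partial sums of $h$ over each $R_e$ and each $R^q$, and we sort the lists $P$ and $Q(P)$ for membership tests. A trial then takes $\tilde O(1)$ time. All of this is built in time $\tilde O(|R|+L+D+T)$.

It remains to count updates. Let $\nu_G=1+\log_2y(G)$, evaluated at the end of the run, and let $G(e)$ be the group containing $R_e$. By Lemma 2,
$$\sum_e\omega_e\nu_{G(e)}=\sum_G\theta_G\nu_G=O(\epsilon U)=\tilde O(1/\epsilon).\tag{14}$$

Both $y_i$ and $y(G)$ are nondecreasing and at least one, so each $h_i$ with $i\in G$ changes at most $2\nu_G$ times. A change affects two trees and the listed triples on cell $i$. The cost for link $e$ is therefore $\tilde O\big(\nu_{G(e)}(|R_e|+n_e)\big)$. By (12), $|R_e|+n_e\le3\omega_e(|R|+n(E))$. By (14), these changes cost $\tilde O\big((|R|+L+T)/\epsilon\big)$ in all.

Next let $\Sigma$ be the sum of the absolute values of all changes to all $h_i$. We always have $h(G)\le4\theta_G$. While $y(G)^-$ stays constant, the values $h_i$ in $G$ only increase, so they change by at most $4\theta_G$ in total. A step that changes $y(G)^-$ changes them by at most $8\theta_G$ in total. Hence $\Sigma\le12\sum_G\theta_G\nu_G=\tilde O(1/\epsilon)$.

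A reset of $r_e$ occurs only after $h(R_e)$ has moved by more than $\omega_e\ge n_e/(3n(E))$ since $r_e$ was last set, and it costs $\tilde O(n_e)$. A reset of $r'_q$ occurs only after $h(R^q)$ has moved by more than $n_q/L$, and it costs $\tilde O(n_q)$. All resets together therefore cost $\tilde O\big((n(E)+L)\Sigma\big)=\tilde O\big((L+T)/\epsilon\big)$. ∎

## 5 Budget-Constrained Restorable Flow and Network Design

We now combine the scheme of Section 3 with the samplers of Section 4.

**Theorem 8** *In the model of Section 2, let $0<\epsilon,\delta<1$. A randomized algorithm computes, with probability at least $1-\delta$, an $\epsilon$-optimal solution of (BCR$^+$), and in particular of (BCR), in time*
$$\tilde O\big(\epsilon^{-2}(m|Q|+D)+\epsilon^{-5/3}D\,(m|Q|)^{1/3}+\epsilon^{-1}L\big).\tag{15}$$
*The same guarantee can also be obtained in time*
$$\tilde O\big(\epsilon^{-2}(M+D)+\epsilon^{-1}(L+W)\big).\tag{16}$$

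**Proof:** Use the formulation of Section 2.1, with the samplers of Section 4 for the first two conditions. The operating cost condition has a single row, whose price is one. Give column $j$ a trial with coefficient $c_j/B$ that always outputs a load, and a trial with coefficient $Dc_j/B$ that always outputs a charge. This is a fast sampler with overhead $1+D$ and upkeep $\tilde O(D)$.

By Lemma 6, $\Gamma=O(|R|+\kappa D)$. Theorem 4 and Lemma 7 produce $\hat x$ and $\hat v$ in time
$$\tilde O\big(\epsilon^{-2}(|R|+\kappa D)+\epsilon^{-1}(L+T)\big),\tag{17}$$
where $T$ is the larger of the two numbers of listed triples.

Set $\lambda=\min_l(C\hat x)_l$. If $b(e)=0$, set $z(e)=u(e)$. Otherwise set
$$z(e)=\min\Big\{u(e),\ \max_{i\in R_e}\hat v_i/\alpha_e\Big\},$$
using the rows and coefficients of the installation condition. By Lemma 3(a), both terms of this minimum are at least $\max_q\ell_{\hat x}(e,q)$. Moreover,
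$$\sum_eb(e)z(e)\le B'\sum_e\omega_e\max_{i\in R_e}\hat v_i\le B' .$$
So $(\hat x,z,\lambda)$ is $\epsilon$-optimal. No load has to be evaluated to produce it.

For (15), take $R=E\times Q$ and $\kappa=\max\{1,(\epsilon m|Q|)^{1/3}\}$. By (11), both $\epsilon^{-2}\kappa D$ and $\epsilon^{-1}T$ are at most $\epsilon^{-2}D+\epsilon^{-5/3}D(m|Q|)^{1/3}$.

For (16), let $R$ be the set of essential cells, which can be listed in time $\tilde O(L+D+W)$. Take $\kappa=1$ and use $T\le W$. ∎

**Remark.** Discard unused links and failure states that affect no path, and let $N$ be the number of nonzeros of (BCR). Then $L$, $W$, $D$ and $M$ are all $O(N)$, and $M$ is at most the number of rows. So (16) is within the bounds of [5, 19], up to logarithmic factors. It is likewise within the bound of [8], since $W\le n|Q|\sum_k|\Lambda_k|$.

**Corollary 9** *For single-link failures, $|\Lambda_k|=O(1)$ and fixed $\epsilon$, the guarantee of Theorem 8 is obtained in time $\tilde O(L+m^2+|K|m^{2/3})$. If in addition $|K|\le m^{4/3}$, or every path has $\Omega(\sqrt m)$ links, it is obtained in time $\tilde O(L+m^2)$.*

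**Proof:** All but the last case follow from (15). In the last case, every back-up variable has $|S_j|=\Omega(\sqrt m)$. A suitable $\kappa=O(\sqrt m)$ makes all of them wide. Then $T=0$ and $\kappa D=O(L)$ in (17). ∎

Define a *design* to be a pair $(x,z)$, with $x\ge\mathbf 0$, that satisfies (1) and (2) with $\lambda=1$ and has $\ell_x(e,q)\le z(e)$ for all cells. The values $z(e)$ may be fractional.

**Corollary 10** *Each of the following can be done within either time bound of Theorem 8, with probability at least $1-\delta$.*

*(a) If $b>0$ and there are no capacity limits or operating budget, find a design whose installation cost is at most $1/(1-\epsilon)$ times the minimum.*

*(b) If some design respects $u$, $B$ and $B'$, find a design that exceeds each of them by a factor of at most $1/(1-\epsilon)$.*

**Proof:** In both cases, divide the solution of Theorem 8 by $\lambda$. For (a), take $u\equiv\infty$, $c\equiv0$ and $B'=1$. By homogeneity the minimum cost is $1/\lambda^*$, and our design costs at most $1/\lambda$. For (b), we have $\lambda^*\ge1$ and hence $\lambda\ge1-\epsilon$. ∎

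## 6 A Conditional Lower Bound

The term $m^2$ in Corollary 9 can be much larger than the input. We show that its exponent is necessary, even for a coarse approximation.

The *randomized Orthogonal Vectors Hypothesis* (OVH) is the following statement. For every $\zeta>0$ there is a constant $c$ such that no bounded-error algorithm decides, in time $O(r^{2-\zeta})$, whether two lists of $r$ vectors in $\{0,1\}^{\lceil c\log r\rceil}$ contain an orthogonal pair, one vector from each list. It follows from the randomized Strong Exponential Time Hypothesis [17]. We take the hypothesis and the theorem below in the same model of computation.

The first half of the proof is the gap construction of Abboud, Rubinstein and Williams [2], which rests on a protocol of Aaronson and Wigderson [1]. We include it for completeness.

**Theorem 11** *Assume OVH, and fix $\epsilon\in(0,1)$ and $\zeta>0$. No bounded-error algorithm finds an $\epsilon$-optimal solution $(f,g,\lambda)$ of (BCR) in time $O(m^{2-\zeta})$ on instances with $L=m^{1+o(1)}$ and $|K|=m^{o(1)}$. This holds even with single-link failures, two paths per commodity and zero costs.*

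**Proof:** Take two lists of $r$ vectors, and pad their dimension with zeros to $s^2$, where $s=O(\sqrt{\log r})$. Choose a prime $p=O(s)$ with $p>2s/(1-\epsilon)$. Split each vector $a$ into pieces $a(1),\dots,a(s)\in\{0,1\}^s$. Interpolate these to a map $a:\mathbb F_p\to\mathbb F_p^s$ whose coordinates are polynomials of degree less than $s$.

For $a$ in the first list and $b$ in the second, $\langle a(t),b(t)\rangle$ is a polynomial in $t$ of degree at most $2s-2$. Since $p>s$, it vanishes at all of $1,\dots,s$ exactly when the original vectors are orthogonal.

There are at most $p^{2s}=r^{o(1)}$ polynomials $\psi$ of degree at most $2s-2$ that vanish at $1,\dots,s$. For each of them, put $K=\mathbb F_p\times\mathbb F_p^s$ and
$$K_a=\{(t,a(t)):t\in\mathbb F_p\},\qquad K_b=\{(t,v):\langle v,b(t)\rangle=\psi(t)\}.$$
Then $|K_a\cap K_b|$ is the number of $t$ with $\langle a(t),b(t)\rangle=\psi(t)$. If there is an orthogonal pair, this number is $p$ for some $\psi$, $a$ and $b$. Otherwise it is always at most $2s-2$.

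For each $\psi$ we build a network. It has node-disjoint links $e_a$ and $e_b$, one for each vector of the two lists. Each $k\in K$ is a commodity with unit demand, its own terminals, and two paths. The path $P_k$ traverses the links $e_a$ with $k\in K_a$. The path $P'_k$ traverses the links $e_b$ with $k\in K_b$. Each path is completed by connecting links that no other path uses. The links $e_b$ have capacity one, and all others have capacity $|K|$. We have $|K|=r^{o(1)}$ and $r\le m\le L=O(r|K|)$.

Suppose that $|K_a\cap K_b|=p$. When $e_a$ fails, each of these $p$ commodities must send at least $\lambda$ through $e_b$. So $\lambda^*\le1/p$.

Suppose instead that there is no orthogonal pair. Set $f(P_k)=g^{P_k}(P'_k)=1/(2s)$ for all $k$, and set all other variables to zero. The failure of a link $e_a$ puts load at most $(2s-2)/(2s)$ on any $e_b$. Any other failure reroutes at most one commodity. The flow is therefore feasible with $\lambda=1/(2s)$, and an $\epsilon$-optimal solution has $\lambda\ge(1-\epsilon)/(2s)>1/p$.

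Thus $r^{o(1)}$ instances of size $r^{1+o(1)}$ decide whether an orthogonal pair exists. For $\zeta<1$, which we may assume, the supposed algorithm would do so in time $r^{2-\zeta+o(1)}$ for every $c$. This contradicts OVH. ∎

## 7 Conclusions

We have given a randomized approximation scheme for restorable flows on precomputed disjoint paths that samples the constraint matrix instead of reading it. It handles operating costs, fractional network design and partial restoration together. For single-link failures, collections of bounded size, fixed $\epsilon$ and $|K|\le m^{4/3}$, it takes time $\tilde O(L+m^2)$, and under OVH the exponent two cannot be lowered.

Several questions remain. We do not know whether the term $|K|m^{2/3}$ is needed when there are many commodities with short paths. We have no deterministic algorithm with a comparable bound, and the lower bound says nothing about the dependence on $\epsilon$. Finally, the scheme has not been implemented, and its behavior on networks of the size studied in [8] is untested.

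## References

[1] S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1), 2009.

[2] A. Abboud, A. Rubinstein, and R. Williams. Distributed PCP theorems for hardness of approximation in P. In *IEEE Symposium on Foundations of Computer Science*, 2017.

[3] N. Alon, R. Yuster, and U. Zwick. Finding and counting given length cycles. *Algorithmica*, 17:209–223, 1997.

[4] D. Boob, S. Sawlani, and D. Wang. Faster width-dependent algorithm for mixed packing and covering LPs. In *Advances in Neural Information Processing Systems*, 2019.

[5] C. Chekuri and K. Quanrud. Randomized MWU for positive LPs. In *ACM-SIAM Symposium on Discrete Algorithms*, 2018.

[6] E. Cohen and D. D. Lewis. Approximating matrix multiplication for pattern recognition tasks. *Journal of Algorithms*, 30:211–252, 1999.

[7] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

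[8] L. Fleischer, A. Meyerson, I. Saniee, B. Shepherd, and A. Srinivasan. A scalable algorithm for the minimum expected cost restorable flow problem. Manuscript, September 2004.

[9] D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: robustness of fast convergence. In *Advances in Neural Information Processing Systems*, 2016.

[10] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. In *IEEE Symposium on Foundations of Computer Science*, 1998.

[11] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18:53–58, 1995.

[12] O. Hauser, M. Kodialam, and T. V. Lakshman. Capacity design of fast path restorable optical networks. In *IEEE INFOCOM*, 2002.

[13] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

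[14] C. Koufogiannakis and N. E. Young. A nearly linear-time PTAS for explicit fractional packing and covering linear programs. *Algorithmica*, 70:648–674, 2014.

[15] M. W. Mahoney, S. Rao, D. Wang, and P. Zhang. Approximating the solution to mixed packing and covering LPs in parallel $\tilde O(\epsilon^{-3})$ time. In *International Colloquium on Automata, Languages, and Programming*, 2016.

[16] S. J. Phillips and J. R. Westbrook. Approximation algorithms for restoration capacity planning. In *European Symposium on Algorithms*, 1999.

[17] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.

[18] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *IEEE Symposium on Foundations of Computer Science*, 2001.

[19] N. E. Young. Nearly linear-work algorithms for mixed packing/covering and facility-location linear programs. arXiv:1407.3015, 2014.
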